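# Commutators, Dini's Condition and Extremal Values of Parametrized Linear Programming

Claude

*Autonomous unpublished manuscript*

**Introduction.** Nguyen Dinh Hoa [12] estimated the Dini derivatives of the extremal value of a program in a Banach space, with a finite dimensional parameter, under Penot's regularity condition $(R^r)$ [14]. We ask how much more can be true in the most favourable case. The data will be affine in the decision variable and affine in the parameter, and the decision variable will range over a bounded closed convex set. Let $\mathscr V_m(X)$ be the class of extremal value functions on $[0,1]^m$ of such programs in a space $X$, with $(R^r)$ holding for every parameter. We prove three results.

* For $1<p<\infty$, the class $\mathscr V_m(L^p)$ consists exactly of the continuous functions satisfying a commutator inequality for matrices with nonnegative entries.
* Let $X$ be an infinite dimensional UMD space, for instance a Hilbert space or $L^p$ with $1<p<\infty$, and let $\omega$ be a concave modulus of continuity. Then $\mathscr V_m(X)$ contains all functions of class $C^{1,\omega}$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$.
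* For $1<p,q<\infty$, we have $\mathscr V_m(L^p)\subset\mathscr V_m(L^q)$ if and only if $\min(2,q)\le p\le\max(2,q)$. Thus the extremal value functions of one real parameter already determine $p$.

For convex problems, the classical improvement of Dini estimates is the minimax formula of Mills [11] and Gol'shtein [6] for the directional derivative; see [4, Section 4.3]. Directional differentiability excludes no $C^1$ function and does not distinguish the spaces $L^p$. Realization theorems for bilevel programs are given in [3]. We know of no earlier description of the classes considered here.

The closest work in method concerns operator Lipschitz functions [2]. These satisfy a commutator inequality for *all* matrices, and Peller [13] placed them between the Besov classes $B^1_{\infty,1}$ and $B^1_{1,1}$. His necessary condition is the model for Theorem 3.2. In that theory the divided difference itself factors through a Hilbert space. A program supplies only a one-sided estimate of it, and the resulting class is larger (Remark 5.2). We control the slack by testing against the Hilbert matrix, a device familiar from triangular truncation [10].

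Section I collects the tools, and Section II translates programs into kernels. Section III contains the basic inequality (Lemma 3.1) and a consequence for difference quotients. The first two results are proved in Section IV. Section V compares the spaces $L^p$ and draws some conclusions.

## I. Preliminaries

All spaces are real. We write $Q=[0,1]^m$, $L^p=L^p(0,1)$ and $p'=p/(p-1)$. For $m=1$ we put $v[s,t]=(v(t)-v(s))/(t-s)$. The letter $c$ denotes constants.

**1. Banach spaces.** Let $N=2^n$. For a dyadic block $I\subset\{1,\dots,N\}$ with $|I|\ge2$, let $h_I$ equal $1$ on its first half, $-1$ on its second half and $0$ elsewhere.

A space $X$ is *UMD* if $X$-valued martingale differences are unconditional in $L^2$. Then $X$ is reflexive and $X\oplus\mathbb R$ is UMD. Moreover, the matrices
$$\Big(\sum_I\pm\frac{h_I(i)h_I(j)}{|I|}\Big)_{i,j},\qquad \Big(\frac{1_{i\ne j}}{j-i}\Big)_{i,j}\tag{1}$$
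act on $\ell^2_N(X)$ with norms at most some $\beta$, independent of $N$ and of the signs. For the first matrix this is the definition. For the second, apply Burkholder's theorem on the $X$-valued Hilbert transform to step functions; the resulting kernel differs from $1/(j-i)$ by $O(|j-i|^{-2})$. See [8, Chapters 4 and 5].

For $1<p<\infty$ we also use the following facts.

* (F1) The spaces $L^p\oplus\mathbb R$ and $L^p\oplus L^p$ are isomorphic to $L^p$. Both $\ell^p$ and $\ell^2$ embed in $L^p$, and $L^p$ embeds in $L^q$ if $1<q\le p\le2$ [1].
* (F2) Every separable subspace of an ultrapower of $\ell^p$ embeds isometrically in $L^p$ [7].
* (F3) With $r=\max(p,2)$, every $L^p$-valued martingale satisfies $\sum_{k\le n}\mathbb E\|M_k-M_{k-1}\|^r\le c\,\mathbb E\|M_n\|^r$, where $c$ depends only on $p$ [15].

**2. Kernels.** A kernel $K:D\times D\to\mathbb R^m$ *factors through* $X$ if $K(s,t)=\Lambda_tx_s$ for bounded families of vectors $x_s\in X$ and operators $\Lambda_t:X\to\mathbb R^m$. The *cost* of the factorization is $\sup\|\Lambda_t\|\cdot\sup\|x_s\|$. The factorization is *compact* if $\{x_s\}$ is relatively compact. By the Hahn–Banach theorem, a kernel factoring through a subspace of $X$ factors through $X$.

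If kernels $K_j$ factor compactly through $\ell^2$ with summable costs $\gamma_j$, then $\sum K_j$ factors compactly through $\ell^2$. Indeed, normalize both bounds to $\sqrt{\gamma_j}$ and take the orthogonal sum.

The kernel $\operatorname{sgn}(j-i)$, $0\le i,j\le N$, factors through $\ell^2$ with cost $O(\log(N+1))$. This is the classical $L^1$ estimate of the conjugate Dirichlet kernel; compare [10].

LEMMA 1.1. *A kernel which factors compactly through $\ell^2$ factors compactly through every infinite dimensional Banach space $X$.*

Proof. By compactness, we can split $\ell^2$ into finite blocks of coordinates $H_j$ so that the components of $x_s$ satisfy $\|x_s^j\|\le c4^{-j}$. Dvoretzky's theorem and Mazur's construction of basic sequences [1] give maps $T_j:H_j\to X$ with $\|z\|\le\|T_jz\|\le2\|z\|$, whose ranges form a Schauder decomposition of a subspace of $X$. Its coordinate projections $P_j$ are uniformly bounded. Take
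$$\tilde x_s=\sum_j2^jT_jx_s^j,\qquad \tilde\Lambda_t=\sum_j2^{-j}\Lambda_tT_j^{-1}P_j.\qquad\square$$

**3. Matrices.** Let $F\subset Q$ be finite. A matrix $W=(w_{ts})_{t,s\in F}$ acts on $\ell^p(F)$ with norm $\|W\|_p$. We write $W\ge0$ if all its *entries* are nonnegative. The commutator of $W$ with multiplication by a function $\varphi$ is
$$[\varphi,W]=\big((\varphi(t)-\varphi(s))w_{ts}\big).$$
The coordinate functions on $Q$ are denoted by $a_1,\dots,a_m$.

Fix $1<p<\infty$. Let $\Gamma$ be the set of scalar kernels on $F$ that factor through $\ell^p$ with cost at most $1$. It is convex, as direct sums with weights $\lambda^{1/p}$ and $\lambda^{1/p'}$ show. Put
$$\|M\|_*=\sup_{k\in\Gamma}\sum_{s,t}M_{ts}k(s,t).$$
The next lemma is a finite case of Kwapień's domination theorem [9].

LEMMA 1.2. *For every matrix $M$ there are probability measures $\mu,\nu$ on $F$ such that*
$$\langle z,Mu\rangle\le\|M\|_*\|u\|_{L^p(\mu)}\|z\|_{L^{p'}(\nu)}\qquad(u,z\in\mathbb R^F).$$

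Proof. To a finite family $(u^j,z^j)$ associate the following affine function of $(\mu,\nu)$:
$$\sum_j\Big(\|M\|_*\big(\tfrac1p\|u^j\|^p_{L^p(\mu)}+\tfrac1{p'}\|z^j\|^{p'}_{L^{p'}(\nu)}\big)-\langle z^j,Mu^j\rangle\Big).$$
Its maximum is nonnegative, by the definition of $\|M\|_*$ and Young's inequality. These functions form a convex cone. By the minimax theorem, they are all nonnegative at one pair $(\mu,\nu)$. Apply this to $(\lambda u,z/\lambda)$ and minimize over $\lambda>0$. $\square$

## II. Regularity condition and Kuhn–Tucker kernels

Let $X,Y$ be Banach spaces. As in [12], consider
$$(\mathscr P_a)\qquad\text{minimize } f(x,a)\quad\text{subject to } x\in B,\quad g(x,a)\in C.$$
We call the program *linear* if

* $B\subset X$ is bounded, closed and convex, and $C\subset Y$ is closed and convex;
* $f:X\times\mathbb R^m\to\mathbb R$ and $g:X\times\mathbb R^m\to Y$ are continuous, and affine in each of $x$ and $a$ separately.

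The derivatives $f'_a(x)$ and $g'_a(x)$ are then independent of $a$, and are continuous affine functions of $x$.

We call the program *regular* if for every $a\in Q$ there is a feasible $x$ such that
$$(R^r)\qquad g'_x(x,a)(T^r_xB)-T^r_{g(x,a)}C=Y.$$
Here $T^r_xB=\operatorname{cone}(B-x)$ is the radial tangent cone. The class $\mathscr V_m(X)$ consists of the extremal value functions on $Q$ of regular linear programs in $X$, with $Y$ arbitrary. It depends only on the isomorphism class of $X$.

A kernel $K$ *supports* a function $v$ on $D\subset Q$ if
$$v(t)-v(s)\le K(s,t)\cdot(t-s)\qquad(s,t\in D).\tag{2}$$

PROPOSITION 2.1. (a) *If $X$ is reflexive, every $v\in\mathscr V_m(X)$ is supported on $Q$ by a kernel factoring through $X\oplus\mathbb R$. In particular, $v$ is Lipschitzian.*

(b) *Let $X$ be any Banach space. If a continuous $v:Q\to\mathbb R$ is supported on a dense set $D$ by a kernel factoring through $X$, then $v\in\mathscr V_m(X\oplus\mathbb R)$. If the factorization is compact, $B$ can be taken compact.*

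Proof. (a) Fix $a$. By $(R^r)$ and convexity, $g(B,a)-C$ is absorbing. By the Robinson–Ursescu theorem [16], it contains a ball about $0$ of some radius $\delta_a>0$. The convex function
$$z\mapsto\inf\{f(x,a):x\in B,\ g(x,a)+z\in C\}$$
is therefore bounded near $0$, and has a subgradient $y_a^*$ there. Thus
$$v(a)\le f(x,a)+\langle y_a^*,g(x,a)-y\rangle\qquad(x\in B,\ y\in C).\tag{3}$$
Using (3) at another parameter $t$, we obtain
$$\delta_a\|y_t^*\|\le\sup_{x\in B,\,y\in C}\langle y_t^*,y-g(x,a)\rangle\le2\sup_{B\times Q}|f|+c|t-a|\,\|y_t^*\|.$$
So $y_t^*$ is bounded near each $a$, and hence on $Q$.

By reflexivity, $(\mathscr P_s)$ has a solution $x_s$. Substituting $a=t$, $x=x_s$ and $y=g(x_s,s)$ in (3) gives (2) with
$$K(s,t)=f'_a(x_s)+y_t^*\circ g'_a(x_s).$$
This is a linear function of $(x_s,1)$, with norm bounded uniformly in $t$.

(b) Write $K(s,t)=\Lambda_tx_s$, and let $B_0$ be the closed convex hull of $\{x_s\}$. Minimize $r$ over $(x,r)\in B_0\times[-R,R]$ subject to
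$$v(t)+(\Lambda_tx)\cdot(a-t)-r\le0\qquad(t\in D).$$
Here $Y=\ell^\infty(D)$ and $C$ is its negative cone. For large $R$, the constraint value at $r=R$ is interior to $C$, so $(R^r)$ holds. Also for large $R$, the extremal value is the Lipschitz function
$$\inf_{x\in B_0}\sup_{t\in D}\big(v(t)+(\Lambda_tx)\cdot(a-t)\big).$$
Let $a\in D$. The choice $t=a$ shows that this value is at least $v(a)$. The choice $x=x_a$, with (2), shows that it is at most $v(a)$. Equality extends to $Q$ by continuity. $\square$

The diagonal value $K(a,a)$ in (a) is the derivative of the Lagrangian used in first order sensitivity estimates. Our results come from pairing a solution at one parameter with a Kuhn–Tucker vector at another.

By (F1), $v\in\mathscr V_m(L^p)$ if and only if $v$ is supported on $Q$ by a kernel whose components factor through $L^p$. If $K(s,t)$ supports $v$, then $-K(t,s)$ supports $-v$. Consequently,
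$$\mathscr V_m(L^{p'})=-\mathscr V_m(L^p).\tag{4}$$

## III. Stability of the difference quotients

The following lemma imposes no condition on the spacing of the points. This will be essential in Section IV.

LEMMA 3.1. *Let $X$ be UMD and $v\in\mathscr V_1(X)$. There is a constant $c$ such that, for all $N=2^n$ and all $t_1<\dots<t_N$ in $[0,1]$,*
$$\sum_I\frac1{|I|}\Big|\sum_{i\ne j}h_I(i)h_I(j)\,v[t_i,t_j]\Big|\le cN.\tag{5}$$

Proof. Take a supporting kernel which factors through $X\oplus\mathbb R$ with cost $\gamma$. Put $K_{ij}=K(t_i,t_j)$. If $M$ is one of the matrices (1), the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i,j}M_{ij}K_{ij}\Big|\le\beta\gamma N.\tag{6}$$

For $i\ne j$ let $e_{ij}=K_{ij}-v[t_i,t_j]$. By (2), $(j-i)e_{ij}\ge0$. Since $v[t_i,t_j]$ is symmetric and $1/(j-i)$ is antisymmetric,
$$\sum_{i\ne j}\frac{|e_{ij}|}{|j-i|}=\sum_{i\ne j}\frac{e_{ij}}{j-i}=\sum_{i\ne j}\frac{K_{ij}}{j-i}\le\beta\gamma N.\tag{7}$$
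A suitable choice of signs in (6) also gives
$$\sum_I\frac1{|I|}\Big|\sum_{i,j}h_I(i)h_I(j)K_{ij}\Big|\le\beta\gamma N.$$
There are $N-1$ blocks, so deleting the terms with $i=j$ changes the left side by at most $\gamma N$. For $i\ne j$ we have $\sum_{I\ni i,j}|I|^{-1}\le2/|j-i|$. By (7), replacing $K_{ij}$ by $v[t_i,t_j]$ therefore changes it by at most $2\beta\gamma N$. Hence (5) holds with $c=(3\beta+1)\gamma$. $\square$

For equally spaced points, the lemma shows that the dyadic difference quotients converge absolutely at almost every parameter.

THEOREM 3.2. *Let $X$ be UMD and $v\in\mathscr V_1(X)$. Extend $v$ continuously by constants outside $[0,1]$. Then*
$$\int_0^1\sum_{k\ge0}\big|v[a,a+2^{-k}]-v[a,a+2^{-k-1}]\big|\,da<\infty.$$

Proof. Let $h$ be the Haar function on $[0,1]$, and put
$$\lambda_r(a)=\int_0^1\!\!\int_0^1h(\sigma)h(\tau)\,v[a+r\sigma,a+r\tau]\,d\sigma\,d\tau=\int_0^1v'(a+ru)w(u)\,du,$$
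where
$$w(u)=2\iint_{0<\sigma<u<\tau<1}\frac{h(\sigma)h(\tau)}{\tau-\sigma}\,d\sigma\,d\tau.$$
We have $\|w\|_1\le1$. Also $w\ne0$, because the function $a^3$ gives $\lambda_1(0)=1/16$.

Apply (5) to equally spaced points of an interval $J\subset[0,1]$, and pass to the limit in the Riemann sums. This gives $\sum r|\lambda_r(a)|\le c|J|$, where the sum is over the dyadic subintervals $[a,a+r]$ of $J$.

Now consider the intervals of the grids $\theta+\ell2^{-k}\mathbb Z$, $k\ge0$, that lie in $[0,1]$. The maximal ones have total length at most $1$, so the corresponding sum is at most $c$. Average over $\theta\in[0,\ell]$, and then integrate over $\ell\in[1/2,1]$ against $d\ell/\ell$. The intervals $[a,a+r]$ containing $0$ or $1$ contribute only $O(r)$ to $\|\lambda_r\|_{L^1(\mathbb R)}$. We obtain
$$\int_0^1\|\lambda_r\|_1\frac{dr}r<\infty.\tag{8}$$
Moreover, $\|\lambda_r\|_1\le\|v'\|_1$ for every $r>0$.

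We finish with Calderón's reproducing formula. The function $\hat w$ is entire and nonzero, and $|\hat w|$ is even on $\mathbb R$. Define $\hat\varphi=\hat w\chi$, with $\chi\ge0$ a suitably normalized even smooth function supported in $1\le|\xi|\le2$. Then
$$\int_0^\infty\hat\varphi(r\xi)\,\overline{\hat w(r\xi)}\,\frac{dr}r=1\qquad(\xi\ne0).$$
Write $\varphi_r=r^{-1}\varphi(\cdot/r)$. There is a compactly supported step function $\psi$ of integral zero such that $v[a,a+\rho]-v[a,a+\rho/2]=(\psi_\rho*v')(a)$. Both $\psi$ and $\varphi$ have integral zero, bounded variation and a finite first absolute moment. Hence
$$\|\psi_\rho*\varphi_r\|_1\le c\min(\rho/r,r/\rho).$$
Taking Fourier transforms verifies the identity
$$\psi_\rho*v'=\int_0^\infty\psi_\rho*\varphi_r*\lambda_r\,\frac{dr}r,$$
in which the integral converges in $L^1$. Therefore
$$\sum_{k\ge0}\|\psi_{2^{-k}}*v'\|_1\le c\int_0^\infty\min(1,1/r)\,\|\lambda_r\|_1\frac{dr}r,$$
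which is finite by (8). $\square$

## IV. The extremal value functions

We first describe $\mathscr V_m(L^p)$. The positive part of a vector $u$ is denoted by $u^+$.

THEOREM 4.1. *Let $1<p<\infty$. A continuous function $v$ on $Q$ belongs to $\mathscr V_m(L^p)$ if and only if there is a constant $c$ such that*
$$\big\|([v,W]\xi)^+\big\|_p\le c\sum_{i=1}^m\|[a_i,W]\|_p\,\|\xi\|_p\tag{9}$$
*for all finite $F\subset Q$, all matrices $W\ge0$ on $F$ and all vectors $\xi\ge0$.*

*For $p=2$, this is equivalent to the existence of $c$ such that, for all such $F$ and $W$,*
$$\|[v,W]\|_2\le c\sum_{i=1}^m\|[a_i,W]\|_2.\tag{10}$$

Proof. *Necessity.* By Fubini's theorem, a matrix $M$ has the same norm on $\ell^p(F;L^p)$ as on $\ell^p(F)$. If a scalar kernel $k$ factors through $L^p$ with cost $\gamma$, it follows that
$$\|(k(s,t)M_{ts})\|_p\le\gamma\|M\|_p.\tag{11}$$
Let $K$ support $v$, with components $K_i$ factoring through $L^p$. For $W\ge0$, inequality (2) says that $[v,W]$ is entrywise at most
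$$A=\sum_i\big(K_i(s,t)[a_i,W]_{ts}\big).$$
Thus $([v,W]\xi)^+\le|A\xi|$ for $\xi\ge0$, and (11) gives (9).

*The case $p=2$.* Clearly (10) implies (9). To derive (10) for $v\in\mathscr V_m(L^2)$, put
$$e(s,t)=K(s,t)\cdot(t-s)-v(t)+v(s).$$
Then
$$0\le e(s,t)\le e(s,t)+e(t,s)=\big(K(s,t)-K(t,s)\big)\cdot(t-s).$$
The transposed kernel also factors through $L^2$, and the norm of a nonnegative matrix increases with its entries. So (11) gives
$$\|(e(s,t)w_{ts})\|_2\le c\sum_i\|[a_i,W]\|_2.$$
Since $[v,W]=A-(e(s,t)w_{ts})$, inequality (10) follows.

*Sufficiency.* Assume (9), put $c_1=(m+1)c$, and fix $F$. We claim that (2) can be satisfied on $F$, up to an arbitrarily small additive error, by a kernel with components in $c_1\Gamma$.

Suppose not. Then $(v(t)-v(s))$ lies outside the closure of the convex set of matrices
$$\big(K(s,t)\cdot(t-s)-b_{ts}\big),\qquad K_i\in c_1\Gamma,\quad b_{ts}\ge0.$$
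Strict separation gives a matrix $Z=(z_{ts})\ge0$ with
$$\sum_{s,t}z_{ts}(v(t)-v(s))>c_1\sum_i\|[a_i,Z]\|_*.\tag{12}$$

Apply Lemma 1.2 to each $[a_i,Z]$, obtaining measures $\mu_i,\nu_i$. Let $\mu$ be the average of $\mu_1,\dots,\mu_m$ and the uniform measure, and define $\nu$ in the same way. Set
$$\xi_s=\mu(s)^{1/p},\qquad \eta_t=\nu(t)^{1/p'},\qquad w_{ts}=\frac{z_{ts}}{\eta_t\xi_s}.$$
Since $\mu_i\le(m+1)\mu$ and $\nu_i\le(m+1)\nu$, we have
$$\|[a_i,W]\|_p\le(m+1)\|[a_i,Z]\|_*.$$
The left side of (12) is $\langle\eta,[v,W]\xi\rangle$, where $\xi$ and $\eta$ are positive unit vectors of $\ell^p(F)$ and $\ell^{p'}(F)$. This contradicts (9) and proves the claim.

Let finite sets $F_n$ increase to a dense subset $D$ of $Q$. Take kernels as in the claim on $F_n$, with error $1/n$. Their limit along a free ultrafilter supports $v$ on $D$. Each of its components factors through a separable subspace of an ultrapower of $\ell^p$. Now (F2), (F1) and Proposition 2.1(b) give $v\in\mathscr V_m(L^p)$. $\square$

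We turn to explicit conditions. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. The class $C^{1,\omega}(Q)$ consists of the $C^1$ functions whose gradient has modulus of continuity $O(\omega)$.

For a Lipschitz function $v$ on $[0,1]$, put
$$E_N(v)=\inf\{\operatorname{Lip}(v-u):u\text{ is continuous and piecewise affine with at most }N\text{ pieces}\}.$$
Conditions on $E_N(v)$ allow $v$ to have corners.

THEOREM 4.2. *Let $X$ be an infinite dimensional UMD space.*

(i) *$C^{1,\omega}(Q)\subset\mathscr V_m(X)$ if and only if $\displaystyle\int_0^1\omega(r)\frac{dr}r<\infty$.*

(ii) *Let $(e_N)$ be positive and nonincreasing. The class $\mathscr V_1(X)$ contains every Lipschitz function with $E_N(v)\le e_N$ for all $N$ if and only if $\sum e_N/N<\infty$.*

*The sufficiency statements hold in every infinite dimensional Banach space, with $B$ compact. When the integral or the series diverges, a single function is a counterexample for all UMD spaces.*

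Proof. *Sufficiency.* It is enough to find a supporting kernel that factors compactly through $\ell^2$. We can then apply Lemma 1.1 to a closed hyperplane of $X$, followed by Proposition 2.1(b).

In case (i), put $e_N=\omega(1/N)$, so that $\sum e_N/N<\infty$ in both cases. Let $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. Grouping the terms with $N_{j-2}<N\le N_{j-1}$ and using monotonicity, we get
$$\sum_{j\ge1}e_{N_{j-1}}\log N_j<\infty.\tag{13}$$

For (i), define
$$k(\sigma,\tau)=\sum_{j\ge1}e_{N_{j-1}}\operatorname{sgn}\big(\lfloor N_j\tau\rfloor-\lfloor N_j\sigma\rfloor\big)\qquad(\sigma,\tau\in[0,1]).$$
By (13), this kernel factors compactly through $\ell^2$. Every nonzero term has the sign of $\tau-\sigma$. If $1/N_j<|\tau-\sigma|\le1/N_{j-1}$, the $j$-th term has absolute value at least $\omega(|\tau-\sigma|)$. Hence
$$k(\sigma,\tau)(\tau-\sigma)\ge|\tau-\sigma|\,\omega(|\tau-\sigma|).$$
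A function $v\in C^{1,\omega}(Q)$ satisfies
$$v(t)-v(s)\le\nabla v(t)\cdot(t-s)+c|t-s|_\infty\,\omega(|t-s|_\infty).$$
It is therefore supported by $K_i(s,t)=\partial_iv(t)+c\,k(s_i,t_i)$.

For (ii), first let $u$ be continuous and piecewise affine with $N$ pieces. Number the pieces from left to right, assigning each breakpoint to one adjacent piece. Let $n(t)$ be the number of the piece containing $t$, and let $d_n$ be the slope on piece $n$. Then
$$\operatorname{Lip}(u)\operatorname{sgn}(n(t)-n(s))+d_{n(t)}1_{n(s)=n(t)}\tag{14}$$
supports $u$. It factors compactly through $\ell^2$ with cost $O(\operatorname{Lip}(u)\log(N+1))$.

Taking differences of approximants with $N_j$ pieces, we write $v=u_0+\sum_{j\ge1}u_j$. Here $u_0$ is affine, $u_j$ has at most $2N_j$ pieces, and $\operatorname{Lip}(u_j)\le4e_{N_{j-1}}$. By (13), the sum of their kernels (14) is as required.

*Necessity.* Let $\theta_k>0$ be nonincreasing, with $\sum\theta_k=\infty$. On the set
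$$T=\Big\{\sum_{k\ge1}\sigma_k10^{-k}:\sigma_k\in\{0,1\}\Big\}$$
define
$$v\Big(\sum_k\sigma_k10^{-k}\Big)=\sum_k(-1)^k\theta_k\sigma_k10^{-k}.$$
If the digits of $s,t\in T$ first differ at place $k$, then
$$|t-s|\ge\tfrac89\,10^{-k},\qquad |v(t)-v(s)-(-1)^k\theta_k(t-s)|\le\tfrac29\,\theta_k10^{-k}.$$
Consequently,
$$|v[s,t]-(-1)^k\theta_k|\le\theta_k/4.\tag{15}$$

We show that no extension of $v$ to $[0,1]$ satisfies (5). Let $t_1<\dots<t_N$, $N=2^n$, be the points of $T$ whose digits vanish after place $n$. A dyadic block $I$ is obtained by fixing the first $k-1$ digits, for some $1\le k\le n$.

Among the $|I|^2$ ordered pairs in $I$, the proportion that first differ at place $l$ is $2^{k-l-1}$, for $k\le l\le n$. The product $h_I(i)h_I(j)$ equals $-1$ if $l=k$ and $+1$ if $l>k$. By (15),
$$\frac{(-1)^{k+1}}{|I|^2}\sum_{i\ne j}h_I(i)h_I(j)\,v[t_i,t_j]\ \ge\ \frac{\theta_k}2+\Big(\frac{\theta_{k+1}}4-\frac{\theta_{k+2}}8+\cdots\Big)-\frac{\theta_k}4\ \ge\ \frac{\theta_k}4,$$
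because the finite alternating sum is nonnegative. The left side of (5) is thus at least $\frac N4\sum_{k\le n}\theta_k$. By Lemma 3.1, no extension of $v$ belongs to $\mathscr V_1(X)$ for any UMD space $X$.

For (i), take $\theta_k=\omega(10^{-k})$, whose sum diverges with the integral. By (15) and concavity,
$$|v(t)-v(s)|\le2|t-s|\,\omega(|t-s|)\qquad(s,t\in T).$$
By the Whitney–Glaeser extension theorem [5], a function satisfying this estimate on a compact set has a $C^{1,\omega}$ extension with zero derivative on that set. For $m>1$, use $v(a_1)$ and restrict the parameter to an edge of $Q$.

For (ii), take $\theta_k=\frac25e_{2^{k+1}}$, whose sum diverges with $\sum e_N/N$. Extend $v$ affinely across the gaps of $T$ and by a constant on $[1/9,1]$. Fixing the first $k-1$ digits divides $T$ into $2^{k-1}$ parts. By (15), $v$ is $\frac54\theta_k$-Lipschitzian on the convex hull of each part. Replacing $v$ by its chord on these intervals gives a function with at most $2^k$ pieces. Hence
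$$E_N(v)\le\tfrac52\theta_k\le e_N\qquad(2^k\le N<2^{k+1},\ k\ge1).$$
Finally, $E_1(v)\le\frac54\theta_1\le e_1$. $\square$

## V. Comparison of the spaces $L^p$ and conclusions

The thresholds in Theorem 4.2 do not depend on $p$, but the classes do. Let $\Delta$ be the middle-thirds Cantor set, and let $\varepsilon=(\varepsilon_k)$ be bounded and nonnegative. Define $v_\varepsilon=0$ on $\Delta$, and
$$v_\varepsilon(a)=\varepsilon_k\operatorname{dist}(a,\Delta)$$
on each gap of length $3^{-k}$.

THEOREM 5.1. *Let $1<p,q<\infty$.*

(i) *$v_\varepsilon\in\mathscr V_1(L^p)$ if and only if $\sum_k\varepsilon_k^{\max(p,2)}<\infty$.*

(ii) *For every $m\ge1$, we have $\mathscr V_m(L^p)\subset\mathscr V_m(L^q)$ if and only if $\min(2,q)\le p\le\max(2,q)$.*

Proof. (i) Put $r=\max(p,2)$, and suppose that $\sum\varepsilon_k^r<\infty$. For a gap $G$ of length $3^{-k}$, let $b_G$ be its midpoint, and put $\varepsilon_G=\varepsilon_k$ and $d_G(a)=\operatorname{dist}(a,\mathbb R\setminus G)$. Define $\varphi_G(s)=d_G[s,b_G]$, with $\varphi_G(b_G)=0$.

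The line through $(s,d_G(s))$ with slope $\varphi_G(s)$ passes through the peak of $d_G$, and its slope lies in $[-1,1]$. It therefore majorizes $d_G$ on $G$. Since $v_\varepsilon\ge\varepsilon_Gd_G$, with equality on $G$, we obtain
$$v_\varepsilon(t)-v_\varepsilon(s)\le\varepsilon_G\varphi_G(s)(t-s)\qquad(t\in G,\ s\in[0,1]).$$
For $t\in\Delta$, the left side is nonpositive. Thus $\Lambda_tx_s$ supports $v_\varepsilon$, where $x_s=(\varepsilon_G\varphi_G(s))_G$, $\Lambda_t$ is the $G$-th coordinate functional for $t\in G$, and $\Lambda_t=0$ for $t\in\Delta$.

We have $|\varphi_G(s)|\le\min(1,3^{-k}/|s-b_G|)$, and the midpoints of the gaps of length $3^{-k}$ are $3^{-k}$-separated. Hence $\|x_s\|_r^r\le c\sum\varepsilon_k^r$. The kernel factors through $\ell^r$, and so through $L^p$.

Conversely, let $K(s,t)=\Lambda_tx_s$ support $v_\varepsilon$, with $\|\Lambda_t\|\le1$ and $x_s$ bounded in $L^p$. Choose $s$ uniformly among the left endpoints of the $2^n$ intervals at stage $n$ of the construction of $\Delta$. Let $M_k$ be the conditional expectation of $x_s$ given the stage $k$ interval containing $s$.

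A gap $G$ of length $3^{-k}$, $k\le n$, separates two stage $k$ intervals. By (2), $K(s,b_G)\ge\varepsilon_k/3$ at the points of $\Delta$ in the left interval, and $K(s,b_G)\le-\varepsilon_k/3$ at those in the right interval. The two averages of $x_s$ are therefore at least $2\varepsilon_k/3$ apart. So $\|M_k-M_{k-1}\|\ge\varepsilon_k/3$ everywhere. By (F3), the sums $\sum_{k\le n}\varepsilon_k^r$ are bounded.

(ii) A function of $a_1$ alone belongs to $\mathscr V_m(X)$ exactly when it belongs to $\mathscr V_1(X)$. By (i), the inclusion therefore implies $\max(p,2)\le\max(q,2)$. By (4), it also implies $\max(p',2)\le\max(q',2)$. Together these give the stated condition.

Conversely, if $q\le p\le2$, the inclusion follows from the embedding in (F1). If $2\le p\le q$, apply this case to $q'\le p'\le2$ and use (4). $\square$

Remark 5.2. For $m=1$, requiring (10) for all matrices gives the operator Lipschitz functions, which are everywhere differentiable [2]. With $\varepsilon_k=1/k$, the function $v_\varepsilon$ belongs to $\mathscr V_1(L^2)$, but the jumps of its derivative in $[2/9,1/3]$ have an infinite absolute sum. So it is not even the sum of an operator Lipschitz function and a difference of convex functions.

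Remark 5.3. In Theorem 4.2, UMD cannot be weakened to reflexivity, even if $B$ is required to be compact. Every $v\in C^1[0,1]$ is a sum of piecewise affine functions $u_j$ with $\operatorname{Lip}(u_j)\le c4^{-j}$. The kernel (14) of $u_j$ is a finite matrix with entries bounded by $\operatorname{Lip}(u_j)$, so it factors through some $\ell^\infty_n$ with that cost. The sum of these kernels factors compactly through the reflexive space $(\bigoplus_n\ell^\infty_n)_{\ell^2}$, and Proposition 2.1(b) applies.

For regular linear programs in UMD spaces, the Dini estimates of [12] can thus be supplemented by the restrictions of Section III. In $L^p$, $1<p<\infty$, Theorem 4.1 marks the limit of all such improvements: a property holds for all these extremal value functions exactly when it holds for all continuous functions satisfying (9). Some assumption on the form of the data is needed, since the choice $f(x,a)=v(a)$ realizes every $C^1$ function.
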